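# Changing the Width of a Gaussian Kernel Without Changing the Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We take a function from the space of the Gaussian kernel $e^{-\alpha\|\mathbf x-\mathbf x'\|^2}$ on $\mathbb R^n$ and ask what it costs in norm to reproduce its predictions on $\ell$ patterns with a narrower kernel, of parameter $\alpha'\ge\alpha$. With $\theta=\alpha/\alpha'$, we show that a factor of $1+(1-\theta)(\sqrt\ell-1)$ suffices in every dimension, wherever the patterns lie. The excess over one is optimal within a factor of $7$ when $3\le\ell\le n+2$. The classical inclusion of the two spaces bounds the growth of the squared norm by $\theta^{-n/2}$. We determine the best exponent on $\ell$ patterns, up to absolute constants, for all $n$ and all $\ell\ge3$. For $\ell=\lfloor n^\gamma\rfloor$, with $\gamma\ge1$ fixed and $n\to\infty$, it is asymptotic to $\sqrt{n/2}$ times the largest zero of the probabilists' Hermite polynomial of degree $\lfloor\gamma\rfloor+1$.

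As an application, we give a relative loss bound for Herbster's K-LMS-NET algorithm that does not involve the surfeit of the comparison function, the dimension, or the size of the domain. For fixed tuning constants the price of the unknown width is governed by $\frac12\ln\ell+\ln\frac1\alpha$, and we show that the general bound for that algorithm cannot give less in the worst case.

## 1 Introduction

This note rests on one inequality (cf. Lemma 3), which we apply to the online loss of the K-LMS-NET algorithm. The analysis of that algorithm requires that a good predictor of one width yield good predictors of all nearby widths. In [8, 9] these are obtained by keeping the *coefficients* of the predictor fixed. Both the loss and the norm then change, by amounts controlled through the dimension, the size of the domain, and the *surfeit*, which measures the positive and negative parts of a kernel expansion separately. We ask what happens if the *predictions* are kept fixed instead. The loss is then unchanged, and the question is how fast the norm can grow.

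Two bounds were available. First, a Gaussian kernel space on $\mathbb R^n$ is included in each narrower one, with norms growing by at most $\theta^{-n/4}$ [14, Proposition 4.46]. Inclusions of this kind are the usual tool for handling an unknown width; see for example [2]. Second, Vybíral [16] proved that $M\circ M\succeq\frac1\ell\mathbf 1\mathbf 1^{\top}$ for every real $\ell\times\ell$ correlation matrix $M$, where $\circ$ is the entrywise product. The Gaussian case is noted in [11], and an equivalent statement is derived in [7] from an inequality of Styan. With Schur's product theorem this gives a growth of at most $\sqrt\ell$, however close the two widths are. When $1-\theta=\ell^{-1/2}$ and $n$ is of order $\ell$, both bounds tend to infinity. We show that the growth is then at most $2$.

Our proof uses several known ideas. Comparing the trace of a matrix with its rank underlies [11, 16]. The differential operator in our maximum principle generates a random exponential tilting of the coefficients, as in stochastic localization [5] and quantum state diffusion [6]. The functionals to which we apply it are entanglement monotones [15] of a state divided at a beam splitter, which are studied for other purposes in [12]. The extremal configurations are analogues of the stars and Hamming balls of [4]. No physics is needed below.

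In Section 2 we prove the inequality and the loss bound. In Section 3 we show that the inequality is of optimal order and determine the effect of the dimension.

### 1.1 Preliminaries and notation

Let $k_\alpha(\mathbf x,\mathbf x')=e^{-\alpha\|\mathbf x-\mathbf x'\|^2}$ on $\mathbb R^n$. The scale constant of [9] may be absorbed into the patterns. We write $H_\alpha$ for the span of the functions $k_\alpha(\mathbf x,\cdot)$, $\overline H_\alpha$ for its completion, and $\|\cdot\|_\alpha$ for the norm. In trial $t=1,\dots,\ell$ an online algorithm sees $\mathbf x_t$, predicts $\hat y_t$, is told $y_t$, and pays $L(y_t,\hat y_t)=(y_t-\hat y_t)^2$.

Given distinct points $\mathbf x_1,\dots,\mathbf x_m$, with coordinates $x_{ji}$, let $K_\alpha$ be their Gram matrix. It is positive definite for $\alpha>0$. The least squared norm of a function in $\overline H_\alpha$ taking values $y\in\mathbb R^m$ at these points is $y^\top K_\alpha^{-1}y$, and it is attained in $H_\alpha$. For $b\in\mathbb C^m$ put
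$$F(\alpha,b)=b^*K_\alpha b,\qquad T(\alpha,b)=-\partial_\alpha F(\alpha,b).$$
The trace norm and Frobenius norm of a matrix are $\|\cdot\|_1$ and $\|\cdot\|_2$, and $\preceq$ is the positive semidefinite order.

The Fock space [1] consists of the entire functions on $\mathbb C^n$ that are square integrable against $\pi^{-n}e^{-|z|^2}$. Writing $\zeta\cdot z=\sum_i\zeta_iz_i$, we have $\langle e^{\zeta\cdot z},e^{\zeta'\cdot z}\rangle=e^{\zeta\cdot\overline{\zeta'}}$. The homogeneous parts $f_d$ of a function $f$ are orthogonal, and the adjoint of $\partial_i$ is multiplication by $z_i$. Thus, for polynomials and finite sums of exponentials,
$$\|z_if\|^2=\|\partial_if\|^2+\|f\|^2,\qquad \sum_i\|\partial_if\|^2=\sum_dd\,\|f_d\|^2. \tag{1}$$
We set $\Delta=\sum_i\partial_i^2$.

## 2 Matching the predictions of a function at a narrower width, and the loss of the K-LMS-NET algorithm

The K-LMS-NET algorithm runs a kernelized LMS unit for each $\alpha\in[0,1]$ and merges their clipped predictions by exponential weights. We need only its general bound, specialized here to kernels with unit diagonal.

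**Theorem 1 ([8], [9, Theorem 1]).** *Let the outcomes lie in $[r_1,r_2]$, let $\hat L\ge0$ and $\hat H>0$, and run K-LMS-NET with learning rate $\eta=(1+\sqrt{\hat L}/\hat H)^{-1}$. Let $A\subseteq[0,1]$ have Lebesgue measure $|A|>0$. Suppose that for each $\alpha\in A$ some $h_\alpha\in H_\alpha$ has norm at most $\hat H$ and total loss at most $\hat L$. Then*
$$\sum_{t=1}^\ell L(y_t,\hat y_t)\le\sup_{\alpha\in A}\sum_{t=1}^\ell L(y_t,h_\alpha(\mathbf x_t))+2\sqrt{\hat L}\hat H+\hat H^2+2(r_2-r_1)^2\ln\frac1{|A|}.$$

The following quantities control how large a set $A$ one predictor provides.

**Definition 1.** *For $\theta\in(0,1]$, the* inflation *$\Lambda(n,\ell,\theta)$ is the least constant with this property: whenever $\alpha=\theta\alpha'>0$, every $h\in\overline H_\alpha$ agrees on any $\ell$ given patterns in $\mathbb R^n$ with some $g\in H_{\alpha'}$ satisfying $\|g\|_{\alpha'}\le\Lambda\|h\|_\alpha$. The* inflation exponent *$\Gamma(n,\ell)$ is the least constant such that $\Lambda(n,\ell,\theta)^2\le\theta^{-\Gamma}$ for all $\theta$.*

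Inversion reverses the order of positive definite matrices. Hence $\Lambda$ and $\Gamma$ are the least constants for which
$$K_{\theta\alpha'}\preceq\Lambda^2K_{\alpha'}\qquad\text{and}\qquad\alpha T\le\Gamma F \tag{2}$$
hold for all sets of at most $\ell$ points. The second inequality says that $\alpha^\Gamma F$ is nondecreasing. By rescaling the points, it suffices to check (2) at $\alpha'=1$ and $\alpha=1$, respectively. The classical inclusion gives $\Gamma(n,\ell)\le n/2$.

We study $F$ through the complex symmetric matrix
$$X=X(\alpha,b)=K_{\alpha/2}^{1/2}\,\operatorname{diag}(b)\,K_{\alpha/2}^{1/2}.$$
Since $K_{\alpha/2}\circ K_{\alpha/2}=K_\alpha$, we have $\|X\|_2^2=F$. Let $\lambda_1,\dots,\lambda_m$ be the singular values of $X$. For $\varphi(p)=\sqrt p$ or $\varphi(p)=-p\ln p$, define
$$\Psi_\varphi(\alpha,b)=F\sum_j\varphi(\lambda_j^2/F),$$
with value $0$ when $F=0$. This function is continuous for $\alpha\ge0$. It is unchanged when points with $b_j=0$ are deleted, and it is smooth for $\alpha>0$ while the support of $b$ is held fixed.

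For any function $u(\alpha,b)$ that is smooth in this sense, define
$$\mathcal Pu=\partial_\alpha u-2\sum_{i=1}^n\partial_{z_i}\partial_{\bar z_i}u\big(\alpha,(b_je^{z\cdot\mathbf x_j})_j\big)\Big|_{z=0}+\partial_\tau u\big(\alpha,(b_je^{\tau\|\mathbf x_j\|^2})_j\big)\Big|_{\tau=0},$$
where $z\in\mathbb C^n$ and $\tau\in\mathbb R$. Both perturbations preserve the support of $b$. Direct differentiation gives
$$\mathcal P(b_j\bar b_k)=\|\mathbf x_j-\mathbf x_k\|^2\,b_j\bar b_k,\qquad\text{and so}\qquad\mathcal PF=\mathcal PT=\mathcal P|b|^2=0. \tag{3}$$

The next lemma expresses the quantities we need through one array of weights. By homogeneity and deletion of points, its normalization loses nothing.

**Lemma 1.** *Let $\alpha>0$, let every $b_j$ be nonzero, and let $F(\alpha,b)=1$. Put $p_j=\lambda_j^2$ and $r_{jk}=|\ln(\lambda_j/\lambda_k)|$. There are weights $w_{jk}=w_{kj}\ge0$, not depending on $\varphi$, such that*
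$$T\le\sum_{j,k}w_{jk}\frac{(\lambda_j-\lambda_k)^2}{\lambda_j\lambda_k}, \tag{4}$$
$$\mathcal P\Psi_\varphi=-\sum_{j,k}w_{jk}(p_j+p_k)\frac{\varphi'(p_j)-\varphi'(p_k)}{p_j-p_k}, \tag{5}$$
$$2\alpha\sum_{j,k}w_{jk}\sinh^2r_{jk}\le n. \tag{6}$$
*The quotient in (5) is read as $\varphi''(p_j)$ when $p_j=p_k$.*

*Proof.* Let $Y_i=X(\alpha,(b_jx_{ji})_j)$ and $\mu_i=\operatorname{tr}(Y_iX^*)$. By Takagi's factorization [10], $X=U\Sigma U^\top$ with $U$ unitary and $\Sigma=\operatorname{diag}(\lambda_j)$. Write $Y_i=UZ_iU^\top$, so that $Z_i$ is symmetric, and set
$$w_{jk}=\sum_{i=1}^n\big|(Z_i-\mu_i\Sigma)_{jk}\big|^2. \tag{7}$$
Subtracting $\mu_i\Sigma$ affects only the diagonal weights, which do not contribute to (4) or (6).

We have $Y_iX^{-1}Y_i=X(\alpha,(b_jx_{ji}^2)_j)$. Expanding $\|\mathbf x_j-\mathbf x_k\|^2$ in $T$ therefore gives
$$T=2\sum_i\Big(\operatorname{Re}\operatorname{tr}(Y_iX^{-1}Y_iX^*)-\|Y_i\|_2^2\Big)=2\sum_{i,j,k}\Big(\frac{\lambda_j}{\lambda_k}\operatorname{Re}\big[(Z_i)_{jk}^2\big]-|(Z_i)_{jk}|^2\Big).$$
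Bounding real parts by moduli and symmetrizing in $j,k$ proves (4).

We now prove (5). Define
$$\rho(s,t,b)=K_s^{1/2}\big((bb^*)\circ K_t\big)K_s^{1/2},\qquad\Phi(\rho)=(\operatorname{tr}\rho)\operatorname{tr}\varphi(\rho/\operatorname{tr}\rho).$$
The eigenvalues of $\rho$ are the squared singular values of $K_s^{1/2}\operatorname{diag}(b)K_t^{1/2}$. Transposition shows that $\Phi(\rho(s,t,b))$ is symmetric in $s$ and $t$. At $s=t=\alpha/2$ we thus have $\rho=XX^*$, $\Psi_\varphi=\Phi(\rho)$ and $\partial_\alpha\Psi_\varphi=\partial_t\Phi(\rho)$.

Apply the chain rule. By (3), the terms containing the first derivative of $\Phi$ cancel, leaving
$$\mathcal P\Psi_\varphi=-2\sum_i\Phi''(E_i,E_i^*),\qquad E_i=\partial_{z_i}\rho=Y_iX^*,$$
where the Hessian $\Phi''$ at $\rho$ is extended complex bilinearly. Since $\Phi$ is homogeneous of degree one, $\Phi''(\rho,\cdot)=0$. We may therefore replace $E_i$ by the traceless matrix
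$$E_i-\mu_i\rho=U(Z_i-\mu_i\Sigma)\Sigma U^*.$$
In traceless directions $\Phi''$ agrees with the Hessian of $\operatorname{tr}\varphi$. By the Daleckii–Krein formula [3, Section V.3], for traceless $E$,
$$\Phi''(E,E^*)=\sum_{j,k}\frac{\varphi'(p_j)-\varphi'(p_k)}{p_j-p_k}\,|(U^*EU)_{jk}|^2 .$$
Substituting and symmetrizing in $j,k$ proves (5).

Finally, let $A_i=\sqrt\alpha\,Y_iX^{-1}$. The $j$th column of $K_{\alpha/2}^{1/2}$ is an eigenvector of $A_i$ with eigenvalue $\sqrt\alpha\,x_{ji}$. Sending that column to $e^{-\alpha\|\mathbf x_j\|^2/2+\sqrt\alpha\,\mathbf x_j\cdot z}$ defines an isometry of $\mathbb C^m$ into the Fock space. Under it $A_i$ becomes $\partial_i$, and $A_i^*$ becomes multiplication by $z_i$ followed by an orthogonal projection. Applying (1) to each column of $X$ yields
$$1\ge\|A_i^*X\|_2^2-\|A_iX\|_2^2=\alpha\sum_{j,k}|(Z_i)_{jk}|^2\Big(\frac{p_k}{p_j}-1\Big)=2\alpha\sum_{j,k}|(Z_i)_{jk}|^2\sinh^2r_{jk}.$$
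Summing over $i$ proves (6). □

A maximum principle turns these pointwise relations into bounds on $T$.

**Lemma 2.** *Let $u$ be continuous on $[0,1]\times\mathbb C^m$, smooth for $\alpha>0$ while the support of $b$ is fixed, and satisfy $u(\alpha,sb)=s^2u(\alpha,b)$ for $s\ge0$. If $u(0,\cdot)\le0$, and $\mathcal Pu\le0$ whenever $\alpha>0$ and $b\ne0$, then $u\le0$.*

*Proof.* Otherwise, for some $\epsilon>0$, the maximum $M$ of $u-\epsilon\alpha$ over $\alpha\in[0,1]$ and $|b|=1$ is positive. It is attained at a point with $\alpha>0$. The function $v=u-(M+\epsilon\alpha)|b|^2$ is nonpositive everywhere and vanishes at that point. There $\partial_\alpha v\ge0$, the Laplacian in $z$ is nonpositive, and the derivative in $\tau$ is zero. Hence $\mathcal Pv\ge0$. But (3) gives $\mathcal Pv=\mathcal Pu-\epsilon|b|^2<0$. □

We come to the main inequality.

**Lemma 3.** *Let $0<\alpha\le\alpha'$ and $\theta=\alpha/\alpha'$. For any $\ell$ patterns in any $\mathbb R^n$ and any $h\in\overline H_\alpha$, there is a $g\in H_{\alpha'}$ that agrees with $h$ on the patterns and satisfies*
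$$\|g\|_{\alpha'}\le\big(\theta+(1-\theta)\sqrt\ell\,\big)\|h\|_\alpha . \tag{8}$$
*Moreover, $\Gamma(n,\ell)\le2(\sqrt\ell-1)$.*

*Proof.* Take $\varphi(p)=\sqrt p$, so that $\Psi_\varphi=\|X\|_1\|X\|_2$. When $F=1$, equation (5) reads
$$2\,\mathcal P\Psi_\varphi=\sum_{j,k}w_{jk}\frac{\lambda_j^2+\lambda_k^2}{\lambda_j\lambda_k(\lambda_j+\lambda_k)}.$$
The singular values then lie in $(0,1]$, so
$$(\lambda_j-\lambda_k)^2(\lambda_j+\lambda_k)=|\lambda_j-\lambda_k|\,|\lambda_j^2-\lambda_k^2|\le\lambda_j^2+\lambda_k^2 .$$
Comparison with (4) gives $T\le2\,\mathcal P\Psi_\varphi$. By (3), the function $u=\alpha T-2(\Psi_\varphi-F)$ therefore has $\mathcal Pu\le0$. It vanishes at $\alpha=0$, where $X$ has rank at most one. By Lemma 2,
$$\alpha T\le2\|X\|_2\big(\|X\|_1-\|X\|_2\big). \tag{9}$$
Since $\|X\|_1\le\sqrt\ell\,\|X\|_2$, the bound on $\Gamma$ follows.

We next integrate (9). Fix $b\ne0$ and let $M=\|X(1,b)\|_1$. We claim that $\|X(\alpha,b)\|_1\le M$ for $\alpha\le1$. Let $u_j$ and $v_j$ be the columns of $K_{\alpha/2}^{1/2}$ and $K_{(1-\alpha)/2}^{1/2}$. They are real unit vectors, and the $u_j\otimes v_j$ have Gram matrix $K_{1/2}$. So $\sum_jb_j(u_j\otimes v_j)(u_j\otimes v_j)^\top$ has trace norm $M$. Its partial trace is $\sum_jb_ju_ju_j^\top=X(\alpha,b)$, and a partial trace does not increase the trace norm. This proves the claim.

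With $f(\alpha)=\sqrt{F(\alpha,b)}$, inequality (9) now gives $-\alpha f'\le M-f$. Thus $(M-f(\alpha))/\alpha$ is nonincreasing on $(0,1]$, and
$$f(\theta)\le\theta f(1)+(1-\theta)M\le\big(\theta+(1-\theta)\sqrt\ell\,\big)f(1).$$
By (2), this is (8). □

The absence of the dimension gives the lemma a form that does not mention Gaussians.

**Corollary 1.** *Let $K$ be a real symmetric $\ell\times\ell$ matrix with positive entries and unit diagonal, all of whose entrywise powers $K^{\circ s}$, $s>0$, are positive semidefinite. Then*
$$K^{\circ\theta}\preceq\big(\theta+(1-\theta)\sqrt\ell\,\big)^2K\qquad(0\le\theta\le1).$$

*Proof.* By Schoenberg's theorem [13], $K_{jk}=e^{-\|\mathbf x_j-\mathbf x_k\|^2}$ for some points of $\mathbb R^\ell$. Merge repeated points and apply (2) and Lemma 3. The case $\theta=0$ follows by continuity. □

At $\theta=0$ this is Vybíral's inequality for such matrices. The corollary also extends (8) to other families of kernels, such as $e^{-\alpha\|\mathbf x-\mathbf x'\|}$.

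**Theorem 2.** *Run K-LMS-NET with the Gaussian kernels $k_\alpha$, tuned as in Theorem 1, on any sequence of $\ell$ examples in $\mathbb R^n\times[r_1,r_2]$. Let $c>0$ and $\delta=c/(2\hat H^2\sqrt\ell)$. Then*
$$\sum_{t=1}^\ell L(y_t,\hat y_t)\le\sum_{t=1}^\ell L(y_t,h(\mathbf x_t))+2\sqrt{\hat L}\hat H+\hat H^2+2(r_2-r_1)^2\Big[\frac12\ln\ell+\ln\frac1\alpha+\ln\frac{2\hat H^2}c\Big] \tag{10}$$
*for every $\alpha\in(0,\frac1{1+\delta}]$ and every $h\in\overline H_\alpha$ with $\|h\|_\alpha^2+c\le\hat H^2$ and total loss at most $\hat L$.*

*Proof.* Let $A=[\alpha,(1+\delta)\alpha]$. For each $\alpha'\in A$, Lemma 3 gives a function in $H_{\alpha'}$ with the same loss as $h$ and squared norm at most $(1+c/(2\hat H^2))^2(\hat H^2-c)\le\hat H^2$. Apply Theorem 1 with $|A|=\alpha\delta$. □

The corresponding bracket in [9, Theorem 2] contains $\ln\ell$ together with the logarithms of the surfeit, the dimension, the scale constant and the side of the domain. It does not contain $\ln\frac1\alpha$, so it can still be the smaller one for very wide kernels.

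The terms $\frac12\ln\ell+\ln\frac1\alpha$ cannot be improved by a better choice of $A$. Take $\ell=2n$, present the origin $n$ times and each point $\alpha^{-1/2}\mathbf e_j$ once, and let the outcomes be the values of $h=k_\alpha(\mathbf 0,\cdot)$. The functional
$$g\mapsto\frac1n\sum_{j=1}^ng(\alpha^{-1/2}\mathbf e_j)-e^{-\alpha'/\alpha}g(\mathbf 0)$$
has squared norm $(1-e^{-2\alpha'/\alpha})/n$ on $H_{\alpha'}$, and its value at $h$ is $e^{-1}-e^{-\alpha'/\alpha}$. If some $g\in H_{\alpha'}$ has norm at most $\hat H$ and loss at most $\hat L$, the Cauchy–Schwarz inequality gives
$$|e^{-1}-e^{-\alpha'/\alpha}|\le\big(\hat H+\sqrt{2\hat L}\big)/\sqrt n .$$
For fixed $\hat H,\hat L$ and large $\ell$, every set allowed in Theorem 1 therefore has measure $O(\alpha/\sqrt\ell)$. This limits what Theorem 1 can yield; it is not a lower bound for other algorithms.

## 3 The optimal inflation as a function of the dimension and the number of patterns

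To a coefficient vector $b$ we attach the element
$$\psi(z)=\sum_jb_j\,e^{-\alpha\|\mathbf x_j\|^2+\sqrt{2\alpha}\,\mathbf x_j\cdot z}$$
of the Fock space. Expanding the inner products gives
$$F=\|\psi\|^2,\qquad\alpha T=Q(\psi):=\operatorname{Re}\langle\Delta\psi,\psi\rangle-\sum_i\|\partial_i\psi\|^2. \tag{11}$$

Say that a polynomial has *type* $(d,j)$, where $0\le2j\le d$, if it is $(z\cdot z)^j$ times a homogeneous harmonic polynomial of degree $d-2j$. By the classical decomposition into spherical harmonics, the Fock space is the orthogonal sum of these types. If $f=(z\cdot z)f'$ with $f'$ of type $(d-2,j-1)$, then $\Delta f=2j(n+2d-2j-2)f'$. The adjoint of $\Delta$ is multiplication by $z\cdot z$, so for $f$ of type $(d,j)$,
$$\|\Delta f\|^2=2j(n+2d-2j-2)\|f\|^2. \tag{12}$$
This factor lies between $2jn$ and $2j(n+2d)$.

Let $\xi_{q+1}$ be the largest zero of the probabilists' Hermite polynomial of degree $q+1$. Thus $\xi_2=1$ and $\xi_3=\sqrt3$. By the three-term recurrence, $\xi_{q+1}$ is the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt q$.

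**Lemma 4.** *For all integers $n,q\ge1$ and all $\theta\in(0,1]$,*
$$\Lambda(n,n+2,\theta)\ge1+\frac{1-\theta}2\big(\sqrt{1+n/2}-1\big), \tag{13}$$
$$\Gamma(n,n+2)\ge\sqrt{1+n/2}-1\ge\sqrt n/5, \tag{14}$$
$$\Gamma\Big(n,\tbinom{n+q+1}q\Big)\ge\xi_{q+1}\sqrt{n/2}-2q. \tag{15}$$

*Proof.* Let $\mathbf v_0,\dots,\mathbf v_n$ be unit vectors forming a regular simplex. Then $\sum_j\mathbf v_j=0$ and $\sum_j\mathbf v_j\mathbf v_j^\top=\frac{n+1}nI$. Hence, as $\epsilon\to0$,
$$\sigma_\epsilon(z):=\frac{2n}{(n+1)\epsilon^2}\sum_{j=0}^n\big(e^{\epsilon\mathbf v_j\cdot z}-1\big)\longrightarrow z\cdot z .$$
For $\epsilon\le1$, any fixed power of $\sigma_\epsilon$ and its first two derivatives are bounded by $Ce^{C|z|}$, uniformly in $\epsilon$. They therefore converge in the Fock norm.

At $\alpha=1/2$, a polynomial of degree at most $q$ in $\sigma_\epsilon$ is a function $\psi$ whose points are sums of $q$ elements of $\{\mathbf 0,\epsilon\mathbf v_0,\dots,\epsilon\mathbf v_n\}$. There are at most $\binom{n+q+1}q$ such points. Thus the left side of (15) is at least the largest eigenvalue of $Q$ on the span of $(z\cdot z)^j$, $0\le j\le q$. By (1) and (12), the matrix of $Q$ in the normalized basis is tridiagonal. Its diagonal entries are $-2j$ and its off-diagonal entries are $\frac12\sqrt{2j(n+2j-2)}\ge\sqrt{jn/2}$. This proves (15). For $q=1$ the largest eigenvalue is $\sqrt{1+n/2}-1$, which proves (14).

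Now keep the coefficients fixed and change $\alpha$ from $1/2$ to $\theta/2$. This fixes $1$ and replaces $e^{\epsilon\mathbf v_j\cdot z}$ by $e^{(1-\theta)\epsilon^2/2}e^{\sqrt\theta\epsilon\mathbf v_j\cdot z}$. In the limit, $z\cdot z$ is sent to $\theta\,z\cdot z+(1-\theta)n$. In the orthonormal basis $1,\ z\cdot z/\sqrt{2n}$ this map has matrix
$$\begin{pmatrix}1&(1-\theta)\sqrt{n/2}\\0&\theta\end{pmatrix}.$$
Its singular values have sum at least $1+\theta$ and difference $(1-\theta)\sqrt{1+n/2}$. By (2), $\Lambda$ is at least the larger one, which proves (13). □

For the upper bounds we take $\varphi(p)=-p\ln p$ and write $D=\mathcal P\Psi_\varphi$. Then $0\le\Psi_\varphi\le F\ln\ell$ on sets of at most $\ell$ points. When $F=1$, equation (5) becomes
$$D=\sum_{j,k}w_{jk}\,2r_{jk}\coth r_{jk}\ \ge\ 2\sum_{j,k}w_{jk}, \tag{16}$$
where $r\coth r$ is read as $1$ at $r=0$.

**Lemma 5.** *Let $B,\kappa>0$. Suppose that $\alpha T\le BF+\kappa\alpha D$ for all $\alpha>0$, all $b\ne0$, and all sets of at most $\ell$ points in $\mathbb R^n$. Then*
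$$\Gamma(n,\ell)\le\big(\sqrt B+\sqrt{\kappa\ln\ell}\,\big)^2 .$$

*Proof.* For $s>0$ let $u=\alpha^{1+s}T-(1+\frac1s)B\alpha^sF-(1+s)\kappa\Psi_\varphi$. This vanishes at $\alpha=0$. For $0<\alpha\le1$,
$$\mathcal Pu=(1+s)\big[\alpha^{s-1}(\alpha T-BF)-\kappa D\big]\le(1+s)\kappa(\alpha^s-1)D\le0 .$$
Lemma 2, applied at $\alpha=1$, gives $\Gamma\le(1+\frac1s)B+(1+s)\kappa\ln\ell$. Minimize over $s$. □

**Theorem 3.**

*(a) If $3\le\ell\le n+2$, then for all $\theta\in(0,1]$,*
$$\tfrac17(1-\theta)(\sqrt\ell-1)\le\Lambda(n,\ell,\theta)-1\le(1-\theta)(\sqrt\ell-1).$$

*(b) If $3\le\ell\le3n$, then $\sqrt\ell/9\le\Gamma(n,\ell)\le2\sqrt\ell$.*

*(c) If $\ell\ge3n$ and $a=\min(n,\ln\ell)$, then*
$$\frac1{18}\sqrt{\frac{na}{\ln(en/a)}}\le\Gamma(n,\ell)\le6\sqrt{\frac{na}{\ln(en/a)}} .$$

*Proof.* Both $\Lambda$ and $\Gamma$ are nondecreasing in $n$ and $\ell$. The upper bounds in (a) and (b) are in Lemma 3. The lower bound in (a) is (13) in dimension $\ell-2$, since $\frac12(\sqrt{\ell/2}-1)\ge\frac17(\sqrt\ell-1)$ for $\ell\ge3$. The lower bound in (b) is (14) in dimension $\min(n,\ell-2)\ge\ell/3$.

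For (c), put $y=\ln(en/a)\ge1$. If $a=n$, the upper bound follows from $\Gamma\le n/2$, so suppose that $a=\ln\ell$. The coefficient of $w_{jk}$ in (4) is $2(\cosh r_{jk}-1)$. For any $R>0$,
$$2(\cosh r-1)\le\begin{cases}\dfrac{e^R}{2R}\cdot2r\coth r,&r\le R,\\[2mm]2e^{-R}\cdot2\sinh^2r,&r>R.\end{cases}$$
The first case holds because $(\cosh r-1)/r$ increases, and the second because $\cosh r-1=\sinh^2r/(\cosh r+1)$. By (6) and (16), Lemma 5 applies with $B=2ne^{-R}$ and $\kappa=e^R/(2R)$. Choose $e^{2R}=ye^y=eny/a$, so that $R\ge y/2$. Then
$$\Gamma\le2B+2\kappa a\le\big(4/\sqrt e+2\sqrt e\,\big)\sqrt{na/y}\le6\sqrt{na/y}.$$

We now prove the lower bound. The function $F$ is multiplicative under Cartesian products of point sets with product coefficients. Hence $\Gamma(n+n',\ell\ell')\ge\Gamma(n,\ell)+\Gamma(n',\ell')$. Let $q$ be the largest integer in $[1,n]$ with $(3n/q)^q\le\ell$, and let $d=\lfloor n/q\rfloor\ge n/(2q)$. Since $(d+2)^q\le\ell$, inequality (14) gives
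$$\Gamma(n,\ell)\ge q\sqrt d/5\ge\sqrt{nq/50}.$$
It remains to show that $t=a/q$ is at most $6y$. This is clear if $q=n$. Otherwise, maximality of $q$ gives $a\le(q+1)\ln\frac{3n}{q+1}\le2q\ln\frac{3n}q$. Thus
$$t\le2\ln(3t)+2(y-1)\le t/2+3+2(y-1),$$
and so $t\le4y+2\le6y$. □

When the number of patterns is polynomial in the dimension, we can find the leading constant. It is a step function of the degree.

**Theorem 4.** *For every fixed real $\gamma\ge1$,*
$$\lim_{n\to\infty}\frac{\Gamma(n,\lfloor n^\gamma\rfloor)}{\sqrt{n/2}}=\xi_{\lfloor\gamma\rfloor+1}.$$
*In particular, $\sup_n\Gamma(n,\ell)=(1+o(1))\sqrt{\ell/2}$ as $\ell\to\infty$.*

*Proof.* Let $q=\lfloor\gamma\rfloor$ and $\ell=\lfloor n^\gamma\rfloor$. The lower bound is (15) in dimension $n-2$, since $\binom{n+q-1}q\le n^q\le\ell$. For the upper bound we verify the hypothesis of Lemma 5, normalizing as in Lemma 1.

We first center $\psi$. Let $\nu_i=\langle\partial_i\psi,\psi\rangle$ and
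$$\chi(z)=e^{-\nu\cdot z-|\nu|^2/2}\,\psi(z+\bar\nu).$$
The map $\psi\mapsto\chi$ is unitary, as one checks on exponentials, and it carries $\partial_i-\nu_i$ to $\partial_i$. So $\chi$ is a unit vector and a sum of at most $\ell$ exponentials.

Both $\|\psi\|^2$ and $\|X\|_2^2$ equal $b^*K_\alpha b$. In the resulting isometry, $\partial_i\psi$ corresponds to $\sqrt{2\alpha}\,Y_i$, and $\nu_i=\sqrt{2\alpha}\,\mu_i$. By (1), (7) and (16),
$$N:=\sum_dd\,\|\chi_d\|^2=\sum_i\|(\partial_i-\nu_i)\psi\|^2=2\alpha\sum_{j,k}w_{jk}\le\alpha D. \tag{17}$$
Also, by (11),
$$\alpha T=\operatorname{Re}\langle\Delta\chi,\chi\rangle-N+\sum_i\big(\operatorname{Re}\nu_i^2-|\nu_i|^2\big)\le|\langle\Delta\chi,\chi\rangle| .$$

We next separate the high degrees. Let $\chi_{d,j}$ be the component of $\chi$ of type $(d,j)$, and fix a cutoff $d_0>0$. By (12) and $2j\le d$,
$$\alpha T\le\sum_{d}\sum_{j\ge1}\big(\sqrt{2jn}+\sqrt2\,d\big)\,\|\chi_{d,j}\|\,\|\chi_{d-2,j-1}\| .$$
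For $d>d_0$ we have $\sqrt{2jn}\le d\sqrt{n/d_0}$. The inequality of arithmetic and geometric means gives $\sum_{d,j}d\,\|\chi_{d,j}\|\,\|\chi_{d-2,j-1}\|\le N+1$. Put
$$\kappa=\sqrt2+\sqrt{n/d_0},\qquad\omega_j=\Big(\sum_{d\le d_0}\|\chi_{d,j}\|^2\Big)^{1/2},$$
so that $\sum_j\omega_j^2\le1$. By the Cauchy–Schwarz inequality and the description of $\xi_{q+1}$ as an eigenvalue,
$$\alpha T\le\kappa(N+1)+\sqrt{2n}\sum_{j\ge1}\sqrt j\,\omega_j\omega_{j-1}\le\kappa(N+1)+\sqrt{2n}\bigg[\frac{\xi_{q+1}}2+\Big(\sum_{j>q}j\,\omega_j^2\Big)^{1/2}\bigg]. \tag{18}$$

We bound the last sum by using the number of terms. Write $\chi=\sum_{l\le\ell}\beta_le^{\zeta_l\cdot z}$, let $s=q+1$, and for $d\ge2s$ define the tensors
$$\Theta=\sum_l\beta_l\,\zeta_l^{\otimes d},\qquad\Theta'=\sum_l\beta_l\,(\zeta_l\cdot\zeta_l)^s\,\zeta_l^{\otimes(d-2s)}.$$
In the Euclidean norm on tensors, $\|\chi_d\|^2=\|\Theta\|^2/d!$ and $\|\Delta^s\chi_d\|^2=\|\Theta'\|^2/(d-2s)!$. Fixing the last $d-2s$ indices of $\Theta$ leaves an $n^s\times n^s$ matrix of rank at most $\ell$, whose trace is the corresponding entry of $\Theta'$. Hence $\|\Theta'\|^2\le\ell\|\Theta\|^2$. Combining this with $s$ applications of (12), we obtain
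$$(2n)^s\sum_{j\ge s}j\,\|\chi_{d,j}\|^2\le\|\Delta^s\chi_d\|^2\le\ell\,d^{2s}\|\chi_d\|^2 .$$
Summing over $d\le d_0$ gives $\sum_{j>q}j\,\omega_j^2\le\ell\,\big(d_0^2/(2n)\big)^{q+1}$.

By (17) and (18), Lemma 5 applies with this $\kappa$ and
$$B=\xi_{q+1}\sqrt{n/2}+\sqrt{2n\ell}\,\Big(\frac{d_0^2}{2n}\Big)^{(q+1)/2}+\kappa .$$
Take $d_0=\ln^4n$. Since $\gamma<q+1$, we have $B=(1+o(1))\,\xi_{q+1}\sqrt{n/2}$ and $\kappa\ln\ell=o(\sqrt n)$. This proves the limit.

Any $\ell$ points lie in a subspace of dimension at most $\ell$, so $\sup_n\Gamma(n,\ell)=\Gamma(\ell,\ell)$. The last assertion is therefore the case $\gamma=1$. □

## References

1. V. Bargmann. On a Hilbert space of analytic functions and an associated integral transform, Part I. *Comm. Pure Appl. Math.* 14, 1961.
2. F. Berkenkamp, A. P. Schoellig, and A. Krause. No-regret Bayesian optimization with unknown hyperparameters. arXiv:1901.03357, 2019.
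3. R. Bhatia. *Matrix Analysis*. Springer, 1997.
4. B. Bollobás, J. Lee, and S. Letzter. Eigenvalues of subgraphs of the cube. *European J. Combin.* 70, 2018.
5. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23, 2013.
6. N. Gisin and I. C. Percival. The quantum-state diffusion model applied to open systems. *J. Phys. A* 25, 1992.
7. K. Gomi and M. Meckes. Magnitude and matrix inequalities. arXiv:2509.24221, 2025.
8. M. Herbster. Relative loss bounds and polynomial-time predictions for the K-LMS-NET algorithm. In *Algorithmic Learning Theory*, 2004.
9. M. Herbster. Note on relative loss bounds for a union of Gaussian kernel spaces of varying width. Its results are incorporated into [8].
10. R. A. Horn and C. R. Johnson. *Matrix Analysis*, second edition. Cambridge University Press, 2013.
11. A. Khare. Sharp nonzero lower bounds for the Schur product theorem. arXiv:1910.03537, 2019.
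12. N. Lupu-Gladstein, A. Hertz, K. Heshami, and A. Z. Goldberg. Entanglement, loss, and quantumness: When balanced beam splitters are best. arXiv:2411.03423, 2024.
13. I. J. Schoenberg. Metric spaces and positive definite functions. *Trans. Amer. Math. Soc.* 44, 1938.
14. I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.
15. G. Vidal. Entanglement monotones. *J. Modern Optics* 47, 2000.
16. J. Vybíral. A variant of Schur's product theorem and its applications. arXiv:1909.11726, 2019.
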